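\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\rk}{\operatorname{rk}}

\begin{document}

\title{Worst-Case Optimal One-Round Query Processing\\ without Heavy-Hitter Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the load needed to compute a full conjunctive query without self-joins in one round, on $p$ servers that know only the relation sizes and hold the tuples in an arbitrary placement. For relations of size $M$, Beame, Koutris and Suciu proved a lower bound of $\Omega(M/p^{1/\psi^*})$ in this setting, but their matching algorithm has to be told the heavy hitters.

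We show that without this help the optimal exponent is a different number $\beta\ge\psi^*$: the largest \emph{broadcast rate} among the index coding problems that the query defines. For every $\varepsilon>0$, load $O(M/p^{1/(\beta+\varepsilon)})$ suffices once the relations are larger than a fixed power of $p$. Over a domain of at least quadratic size, every randomized algorithm that reports no false answers needs load $\Omega(M/p^{1/\beta})$. For unequal sizes our bounds agree within a factor $O(\log p)$.

The algorithm replaces the grid of the HyperCube algorithm by a code. For triangles, cliques and Loomis--Whitney joins we get $\beta=\psi^*$, so the known load is attainable with no information about skew. For other queries, $\psi^*=1$ while $\beta$ is arbitrarily large. Finally, $\beta$ encodes whether a matroid is almost entropic, a property known to be undecidable.
\end{abstract}

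\section{Introduction}

A shared-nothing system evaluates a join by shuffling tuples among its servers. The Massively Parallel Computation (MPC) model~\cite{BKS13} charges for the number of rounds and for the \emph{load}, the largest amount of data that one of the $p$ servers receives. For a single round, the reference result is due to Beame, Koutris and Suciu~\cite{BKS16}. If every relation has size $M$, the worst-case load of a full conjunctive query is $\tilde\Theta(M/p^{1/\psi^*})$, where $\psi^*$ is the edge quasi-packing number.

The two halves of that result make different assumptions. The lower bound is stated for algorithms that know the cardinalities. The algorithm must also know the \emph{heavy hitters}, the frequent values of all relations, before it sends any tuple. Unless they were computed in advance, collecting them takes a round of its own. In this paper we determine the optimal load when the one round really is the only one.

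Two examples show what can happen. The semi-join $R(x),S(x,y)$ has $\psi^*=1$. Suppose that all tuples of $S$ have the same $x$-value. If this value is announced, the holders of $R$ need only broadcast whether they have it. If it is not, they cannot tell which of their tuples matters, and we prove that load $\Omega(M/p^{1/2})$ is then necessary. The triangle query has $\psi^*=2$, and the best load we know of that needs no heavy hitters is $M/p^{1/3}$. Here the improvement is on the algorithmic side: a single hash-based shuffle achieves $O(M/p^{1/2})$, however the data is skewed.

\medskip
\noindent\textbf{Related Work.}
The HyperCube algorithm goes back to Afrati and Ullman~\cite{AU10} and is optimal for one round on data without skew~\cite{BKS13,BKS14}. With equal shares it guarantees load $\tilde O(M/p^{1/k})$ on any data, where $k$ is the number of variables~\cite{BKS14}. Treating the $\ell$ atoms as a cartesian product gives $O(M/p^{1/\ell})$. Work after~\cite{BKS16} has concentrated on a constant number of rounds, where statistics are easy to gather. Optimal algorithms are known for binary relations~\cite{KS17} and acyclic joins~\cite{HT24}, and general upper bounds appear in~\cite{AK25,FFK26}. These results do not address a single round.

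Index coding was introduced by Birk and Kol~\cite{BK98}. The rank and acyclicity bounds that we use are from~\cite{BBJK11}, and the broadcast rate is from~\cite{AHLSW08}. Our lower bound passes through a version of Riis's guessing games~\cite{Riis07}. Turning one good guessing strategy into a code by random covering is a known technique~\cite{AHLSW08,LE11}, and so is building index coding problems from matroids~\cite{ESG10,BKL11}. One server of our triangle algorithm sees a sample like that of colorful triangle counting~\cite{PT12a}, and our linear hash functions are a form of simple tabulation~\cite{PT12b}. We are not aware of an earlier connection between index coding and the load of a join.

\medskip
\noindent\textbf{Our Contributions.}
In Section~\ref{sec:one} we give upper and lower bounds for every full conjunctive query without self-joins and all cardinalities. They agree within a factor $O(\log p)$, and for equal sizes they identify the optimal exponent as a broadcast rate $\beta(q)$. The upper bound assumes that some relation has at least $p^{2a+2}$ tuples, where $a$ is the largest arity. The lower bound allows arbitrary messages and shared randomness. It assumes that no false answer is reported and, as in~\cite{BKS16}, that the domain has at least quadratic size. Up to a constant factor it dominates the lower bound of~\cite{BKS16} for all cardinalities, and it is often polynomially larger. For large relations of equal size, we also show that $s$ bits of statistics per relation reduce it by at most a factor $O(s)$.

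In Section~\ref{sec:linear} we use linear codes to get an algorithm in which the destinations of a tuple do not depend on the other tuples. It needs no assumption on the sizes. Up to a constant factor and an additive polylogarithmic term, it is optimal for all queries of arity at most two and for Loomis--Whitney joins. For triangles, cliques, stars and Loomis--Whitney joins of equal-size relations, it attains the load of~\cite{BKS16} without the heavy hitters and without the polylogarithmic factor.

In Section~\ref{sec:matroid} we relate $\beta$ to matroids. Together with results of Mat\'u\v{s}~\cite{Mat07} and Yashfe~\cite{Yas25}, this shows that no algorithm decides whether $\beta(q)$ equals a given integer.

\section{Background}

We fix the model and the notation, and recall the results that we build on. Logarithms are to base 2. Hidden constants may depend on the query.

\subsection{The MPC Model}

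There are $p\ge\max\{2,\ell\}$ servers, where $\ell$ is the number of relations. The input tuples are divided among them in an arbitrary way. Each server knows its own tuples, the query, the cardinalities and a shared random string. It sends one message to each server, and afterwards reports some answers. Local computation is unrestricted. The load of a server counts, in bits, everything it learns in the round, including the sender identities and the input that it keeps.

Our algorithms always report exactly the answers, and their load is bounded with high probability. Our lower bounds cover a wider class. We say that an algorithm \emph{computes $q$ with load $L\ge1$} if, on every input and placement,
\begin{itemize}
\item a server whose load exceeds $L$ reports nothing;
\item no server ever reports a false answer;
\item each answer is reported by some server with probability at least $1/2$.
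\end{itemize}
For the lower bounds we spread each relation evenly over its own group of servers. What a server learns from one group is then a function of that relation and the random string. This is the only property of the placement that we use.

\subsection{Conjunctive Queries}

A query $q$ is full and has no self-joins. It has a set $V$ of $k$ variables and atoms $S_1,\dots,S_\ell$. Atom $S_j$ has a set $e_j$ of $a_j\ge1$ distinct variables, and $a=\max_j a_j$. Values come from $[n]$, where $n\ge2$. Relation $S_j$ has $m_j\ge1$ tuples and size $M_j=a_jm_j\log n$, and $\bM=(M_1,\dots,M_\ell)$. By \emph{equal sizes} we mean that $m_j=m$ for all $j$, and we then put $M=m\log n$. We write $t[U]$ for the restriction of a tuple $t$ to $U$.

A set of atoms is \emph{triangular} if it can be ordered so that each atom has a variable that occurs in no earlier atom of the set. Let $\nu(q)$ be the largest size of a triangular set. For a nonempty set $I$ of atoms, define
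\[
L(I,\bM,p)=\Big(\frac{\prod_{j\in I}M_j}{p}\Big)^{1/|I|},
\qquad
L^{\triangle}(\bM,p)=\max_{I\text{ triangular}}L(I,\bM,p).
\]

\subsection{Index Coding}

A \emph{selection} $\sigma$ picks a variable $\sigma(j)\in e_j$ from each atom. Put $e_j^-=e_j\setminus\{\sigma(j)\}$. A selection defines the following problem. A sender holds $y\in[Q]^V$ and broadcasts one message. Receiver $j$ already knows $y[e_j^-]$ and wants $y[\sigma(j)]$.

A \emph{code} with $P$ messages is a map $c:[Q]^V\to[P]$, where $Q\ge2$. Let
\[
C_{i,j}=\{\,y[e_j] : c(y)=i\,\}.
\]
If receiver $j$ knows $b\in[Q]^{e_j^-}$ and hears $i$, it can narrow its value down to the \emph{list} $\{z:(b,z)\in C_{i,j}\}$. Let $\lambda_j(c,\sigma)$ be the largest size of such a list. For fixed $b$ the $P$ lists cover $[Q]$, so
\begin{equation}\label{eq:list}
\lambda_j(c,\sigma)\ge Q/P .
\end{equation}
The code is \emph{exact} for $\sigma$ if $\lambda_j(c,\sigma)=1$ for all $j$. The \emph{broadcast rate} $\beta_\sigma$ is the infimum of $\log P/\log Q$ over all exact codes. By~\eqref{eq:list} it is at least 1. Our two main quantities are
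\[
\beta(q)=\max_\sigma\beta_\sigma,
\qquad
L^\circ(\bM,p)=\max_\sigma\ \inf_c\ \max_j\ \frac{M_j\,\lambda_j(c,\sigma)}{Q},
\]
where the infimum is over all $Q$ and all codes with $p$ messages.

\subsection{Previous Results}

For $X\subseteq V$, the residual query $q_X$ is obtained by deleting the variables in $X$. A \emph{quasi-packing} is a nonzero vector $\bu\ge0$ of weights on the atoms such that, for some $X$, the atoms inside $X$ have weight 0 and $\sum_{j:x\in e_j}u_j\le1$ for all $x\notin X$. The largest total weight of a quasi-packing is $\psi^*(q)$. Let
\[
L^{\psi}(\bM,p)=\max_{\bu}\Big(\frac{\prod_jM_j^{u_j}}{p}\Big)^{1/\sum_ju_j}.
\]
Theorems 3.1 and 3.3 of~\cite{BKS16} show that one round needs load $\Omega(L^\psi)$, and that load $\tilde O(L^\psi)$ suffices on large inputs if the heavy hitters are known.

We will use Chernoff's bound in this form: if $Z$ is a sum of independent variables with values in $[0,1]$, then
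\begin{equation}\label{eq:chernoff}
\Pr[Z\ge z]\le2^{-z}\qquad\text{for all } z\ge6\,\E Z .
\end{equation}

\section{One-Round Algorithms}\label{sec:one}

Index coding enters as follows. Hash every variable into $[Q]$, so that an answer becomes a vector $y\in[Q]^V$, and make server $c(y)$ responsible for it. Server $i$ then needs the tuples of $S_j$ that hash into $C_{i,j}$. In a very skewed relation, all tuples agree everywhere except on one variable $\sigma(j)$. The fraction of such a relation that reaches server $i$ is the length of one list divided by $Q$. Small load therefore calls for short lists. We show that short lists are both sufficient and necessary.

\subsection{An Optimal Algorithm}

For each selection $\sigma$, fix a code $c_\sigma$ with $p$ messages that comes within a factor 2 of the infimum in the definition of $L^\circ$. These codes depend only on $q$, $\bM$ and $p$. The \emph{coded HyperCube} algorithm has three steps.

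\begin{enumerate}
\item Each server labels its own tuples. Let $F$ be its fragment of $S_j$. A value is \emph{locally light} for $x\in e_j$ if it occurs at most $|F|/p^2$ times in column $x$ of $F$. A tuple $t\in F$ is labelled with the first variable $x$ for which $t[x]$ is locally light. If there is none, $t$ is broadcast.
\item For each $\sigma$, the servers share independent random functions $h_x:[n]\to[Q]$, $x\in V$, where $[Q]$ is the alphabet of $c_\sigma$. Write $h(t)$ for the result of applying them coordinatewise. A tuple $t$ of $S_j$ with label $\sigma(j)$ is sent to every server $i$ such that $h(t)\in C_{i,j}$. All selections are handled in the same round.
\item Each server evaluates $q$ on the tuples it has received.
\end{enumerate}

Different servers may disagree on which values are light. This does no harm, since every combination of labels has its own code.

\begin{theorem}\label{th:upper}
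Suppose that $\max_jm_j\ge p^{2a+2}$. The coded HyperCube algorithm reports exactly the answers of $q$, and with probability at least $1-2^{-p}$ its load is $O(L^\circ(\bM,p))$.
\end{theorem}

\begin{proof}
Let $t$ be an answer. Let $\sigma(j)$ be the label of $t[e_j]$, or any variable of $e_j$ if that tuple was broadcast. Server $c_\sigma(h(t))$ receives every $t[e_j]$, and so it reports $t$. No false answer can arise.

A column of a fragment has fewer than $p^2$ values that are not locally light. Hence at most $p\cdot p^{2a}$ tuples of each relation are broadcast. They take $O(\max_jM_j/p)$ bits, which is $O(L^\circ)$ by~\eqref{eq:list}.

Now fix $\sigma$, an atom $j$ and a server $i$. Put $x=\sigma(j)$ and $\delta=\lambda_j(c_\sigma,\sigma)/Q\ge1/p$. Condition on all hash functions except $h_x$. For $z\in[n]$, let $Z_z$ be the number of tuples of $S_j$ with label $x$ and $t[x]=z$ that are sent to $i$ on behalf of $\sigma$. It depends only on $h_x(z)$, so the $Z_z$ are independent. Summing the local thresholds over all fragments gives $Z_z\le m_j/p^2$.

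A tuple is sent only if $h_x(t[x])$ lies in one fixed list, so $\E\sum_zZ_z\le\delta m_j$. Apply~\eqref{eq:chernoff} to the variables $Z_zp^2/m_j$. For any constant $\gamma\ge6$,
\[
\Pr\Big[\sum_zZ_z\ge\gamma\delta m_j\Big]\le2^{-\gamma\delta p^2}\le2^{-\gamma p}.
\]
Now $\gamma\delta m_j$ tuples take $\gamma\delta M_j\le2\gamma L^\circ$ bits. There are $O(p)$ triples $(\sigma,j,i)$, and $O(1)$ for each server. A union bound with $\gamma$ large enough completes the proof.
\end{proof}

\begin{corollary}\label{cor:upper}
For equal sizes with $m\ge p^{2a+2}$ and any fixed $\varepsilon>0$, the load is $O(M/p^{1/(\beta(q)+\varepsilon)})$ with probability at least $1-2^{-p}$.
\end{corollary}

\begin{proof}
For each $\sigma$, fix an exact code with $P\le Q^{\beta(q)+\varepsilon}$. Apply it to $r=\lfloor\log p/\log P\rfloor$ blocks independently; we may assume $p\ge P$. The result is an exact code with at most $p$ messages and an alphabet of size $Q^r\ge(p/P)^{1/(\beta(q)+\varepsilon)}$.
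\end{proof}

\subsection{Lower Bounds}

The next theorem shows that no other form of communication does substantially better. Its hard instances hide one answer $t$. Relation $S_j$ is a random subset of the line through $t[e_j]$ in direction $\sigma(j)$. The holders of $S_j$ therefore know $t[e_j^-]$ but not $t[\sigma(j)]$, exactly like receiver $j$. Both theorems of this subsection are proved in Appendix~\ref{app}.

\begin{theorem}\label{th:lower}
Let $n\ge\max_jm_j^2$. Suppose that a one-round algorithm computes $q$ with load $L$ on all inputs with sizes $\bM$. Then:
\begin{enumerate}
\item[(a)] $L=\Omega\big(L^\circ(\bM,p)/\log p\big)$;
\item[(b)] $L\ge L^\triangle(\bM,p)/(8a)$;
\item[(c)] for equal sizes, $L\ge M/(8\,p^{1/\beta(q)})$.
\end{enumerate}
\end{theorem}

Part (a) matches Theorem~\ref{th:upper} within a factor $O(\log p)$, and part (c) matches the exponent of Corollary~\ref{cor:upper}.

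The bound survives a small amount of statistics. Say that an algorithm has \emph{$s$-bit statistics} if, before the round, all servers learn an $s$-bit string $\alpha_j$ for each $j$. The string $\alpha_j$ may be any function of $S_j$ and the random string.

\begin{theorem}\label{th:stats}
Consider equal sizes, where $m$ and $n\ge m^2$ are powers of two. Let $s\ge1$ and $m\ge Cs^2p$, for a large enough constant $C$. Suppose that a one-round algorithm with $s$-bit statistics computes $q$ with load $L$, and reports all answers with probability at least $1/2$. Then
\[
L=\Omega\big(M/(s\,p^{1/\beta(q)})\big).
\]
\end{theorem}

In particular, when $\beta>\psi^*$, an algorithm of this kind that reaches the load of~\cite{BKS16} needs $p^{\Omega(1)}$ bits of statistics.

\subsection{Discussion}

We now compare the new bounds with the old one. A matrix $\bA\in\F^{\ell\times V}$ over a finite field $\F$ \emph{fits} $q$ if $A_{jx}\ne0$ exactly when $x\in e_j$.

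\begin{lemma}\label{lem:compare}
For all $\bM$ and $p$ we have $L^\triangle(\bM,p)\ge L^\psi(\bM,p)$. Moreover, for every matrix $\bA$ that fits $q$,
\[
\psi^*(q)\le\nu(q)\le\beta(q)\le\operatorname{rank}\bA .
\]
\end{lemma}

\begin{proof}
Let $\bu$ be a quasi-packing for a set $X$, and let $d_1,\dots,d_\ell$ be real numbers. We construct a triangular set $I$ with $\sum_{j\in I}d_j\ge\sum_ju_jd_j$.

Start with $R=V\setminus X$. Call atom $j$ \emph{live} if $d_j>0$ and $e_j\cap R\ne\emptyset$. While some atom is live, let $U$ be inclusion-minimal among the sets $e_j\cap R$ of live atoms. Among the live atoms with $e_j\cap R=U$, append to $I$ one with the largest $d_j$. Then remove $U$ from $R$.

The appended atom contains $U$, and the earlier ones miss $U$, so $I$ is triangular. By minimality, the atoms that die in this step are exactly the live ones with $e_j\cap R=U$. They share a variable outside $X$, so their weights add up to at most 1. Their contribution to $\sum_ju_jd_j$ is thus at most the $d_j$ of the appended atom. Atoms that were never live contribute at most 0. This proves the claim.

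Taking $d_j=1$ gives $\psi^*\le\nu$. Next, let $\bu$ attain $L=L^\psi$ and take $d_j=\log(M_j/L)$. Then $\sum_ju_jd_j=\log p>0$, so $I\ne\emptyset$ and $L(I,\bM,p)\ge L$.

For $\nu\le\beta$, take a largest triangular set and let $\sigma$ select the new variable of each of its atoms. Fix all variables other than these $\nu$. From the message of an exact code, the $\nu$ remaining values can be decoded one after another. Hence $P\ge Q^\nu$. Finally, $y\mapsto\bA y$ is exact for every selection and has $|\F|^{\operatorname{rank}\bA}$ messages.
\end{proof}

Thus Theorem~\ref{th:lower}(b) implies the lower bound of~\cite{BKS16}, up to a constant factor. Table~\ref{tab} shows how far apart the two can be. For $W_k$ and $N_k$ we have $\nu=k$, and a fitting matrix has only $k$ columns, so $\beta=k$. Also $\psi^*(N_k)=1$, because in any residual query the first remaining variable lies in all remaining atoms. The other values of $\psi^*$ are from~\cite{BKS16}, and the other values of $\beta$ are derived in the next section.

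\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
Query & $\psi^*$ (heavy hitters known) & $\beta$ (sizes only)\\
\hline
Clique $K_k$, including the triangle & $k-1$ & $k-1$\\
Loomis--Whitney join $LW_k$ & $2$ & $2$\\
Star $T_k=\bigwedge_{j\le k} S_j(z,x_j)$ & $k$ & $k$\\
$W_k=R(x_1,\dots,x_k)\wedge\bigwedge_{j\le k}S_j(x_j)$ & $k$ & $k$\\
\hline
Line $L_k$ with $k$ atoms & $\lceil 2k/3\rceil$ & $k$\\
Cycle $C_k$ & $\lceil 2(k-1)/3\rceil$ & $k-1$\\
$SP_k=\bigwedge_{j\le k}R_j(z,x_j),S_j(x_j,y_j)$ & $k+1$ & $2k$\\
$N_k=\bigwedge_{j\le k}S_j(x_1,\dots,x_j)$ & $1$ & $k$\\
\hline
\end{tabular}
\caption{One-round exponents with and without heavy hitters.}\label{tab}
\end{table}

\section{Algorithms from Linear Codes}\label{sec:linear}

A fitting matrix gives one code that serves all selections at once. Labels then become unnecessary, and so does the assumption that the input is large.

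\subsection{Warmup: Triangles}

Consider $R(x,y),S(y,z),T(z,x)$ with $p=4^d$ servers. Hash each variable to $d$ bits, and give the tuples of the three relations the \emph{signatures}
\[
h_x(x)\oplus h_y(y),\qquad h_y(y)\oplus h_z(z),\qquad h_z(z)\oplus h_x(x).
\]
The three signatures of a triangle add up to zero. We therefore need only one server for each triple $(g_1,g_2,g_1\oplus g_2)$, which makes $p$ servers. Each of them receives the tuples of one signature from each relation. Any two distinct tuples of a relation have independent signatures, even if they share a value. As we prove next, each server gets about a $1/\sqrt p$ fraction of each relation, regardless of skew.

\subsection{General Conjunctive Queries}

Fix a matrix $\bA$ over a finite field $\F$ that fits $q$. Let $L^{\bA}(\bM,p)$ be the maximum of $L(I,\bM,p)$ over the nonempty sets $I$ of atoms whose rows are linearly independent.

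\begin{theorem}\label{th:linear}
For all $\bM$ and $p$, and every constant $\gamma>0$, the query $q$ can be computed in one round so that, with probability at least $1-p^{-\gamma}$, the load is
\[
O\big(L^{\bA}(\bM,p)+\log^ap\cdot\log n\big).
\]
Every answer is reported exactly once. The destinations of a tuple depend only on that tuple, the cardinalities and the random string.
\end{theorem}

\begin{proof}
Put $L=L^{\bA}$, $d_j=\max\{0,\lfloor\log_{|\F|}(M_j/L)\rfloor\}$ and $d=\max_jd_j$. Choose independent random functions $h_x:[n]\to\F^d$. The signature of $t\in S_j$ consists of the first $d_j$ coordinates of $\sum_{x\in e_j}A_{jx}h_x(t[x])$.

The $\ell$ signatures of an answer are a linear function of its hash values. We assign one server to each vector $(g_1,\dots,g_\ell)$ in the image of this linear map, and send it the tuples of $S_j$ with signature $g_j$. Each answer is then found at exactly one server.

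To count the servers, note that coordinate $i$ contributes to the dimension of the image the rank of the rows $\{j:d_j\ge i\}$. Scan the rows with $d_j>0$ in decreasing order of $d_j$, keeping those that are independent of the rows kept so far. The resulting set $I$ contains a basis of each set $\{j:d_j\ge i\}$. So the dimension is $\sum_{j\in I}d_j$, and the number of servers is at most $\prod_{j\in I}(M_j/L)\le p$.

Let $Z$ be the number of tuples of $S_j$ with a given signature, and put $\delta=|\F|^{-d_j}\le|\F|L/M_j$. We claim that for every integer $r\ge1$,
\[
\E[Z^r]\le(\delta m_j+r^{a})^r .
\]
Expand $\E[Z^r]$ as a sum over sequences $t_1,\dots,t_r$ of tuples. Call $t_i$ \emph{fresh} if, for some $x\in e_j$, the value $t_i[x]$ differs from $t_1[x],\dots,t_{i-1}[x]$. Since $A_{jx}\ne0$, the signature of a fresh tuple is uniform and independent of the earlier signatures. Given $t_1,\dots,t_{i-1}$, at most $r^a$ tuples are not fresh. So summing over $t_i$ multiplies the total by at most $\delta m_j+r^a$, which proves the claim.

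By Markov's inequality, $Z>2(\delta m_j+r^a)$ with probability at most $2^{-r}$. Take $r=\lceil\log(\ell p^{\gamma+1})\rceil$ and a union bound over servers and atoms.
\end{proof}

If every independent set of rows is triangular, then $L^{\bA}\le L^\triangle$. Theorems~\ref{th:linear} and~\ref{th:lower}(b) then match, and Lemma~\ref{lem:compare} gives $\beta=\operatorname{rank}\bA$. This happens for two familiar classes. In both corollaries we assume $n\ge\max_jm_j^2$, and that the stated load is at least $\log^ap\cdot\log n$.

\subsubsection{Queries of Arity at Most Two}

View the atoms as the edges of a multigraph on $V\cup\{o\}$, where $o$ is a new vertex and a unary atom $S(x)$ is the edge $\{x,o\}$.

\begin{corollary}\label{cor:graph}
For a query of arity at most two, the optimal one-round load is
\[
\Theta\Big(\max_{I\text{ a nonempty forest}}L(I,\bM,p)\Big),
\]
and $\beta(q)$ is the number of edges of a spanning forest.
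\end{corollary}

\begin{proof}
Take the incidence matrix over $\F_2$, without the column of $o$. Its independent sets of rows are the forests. Root each tree of a forest, at $o$ if the tree contains it, and list the edges from the top down. Each edge introduces its lower endpoint, so the forest is triangular.
\end{proof}

\subsubsection{Loomis--Whitney Joins}

The query $LW_k$, for $k\ge3$, has variables $x_1,\dots,x_k$, and atom $S_j$ contains all of them except $x_j$.

\begin{corollary}\label{cor:lw}
The optimal one-round load of $LW_k$ is
\[
\Theta\Big(\max\Big\{\max_jM_j/p,\ \max_{i\ne j}\sqrt{M_iM_j/p}\Big\}\Big),
\]
and $\beta(LW_k)=2$.
\end{corollary}

\begin{proof}
Choose distinct elements $\xi_1,\dots,\xi_k$ of a finite field and let $A_{j,x_i}=\xi_j-\xi_i$. This matrix fits $LW_k$ and has rank at most 2. Every set of one or two atoms is triangular.
\end{proof}

For $k=3$ this is the load that~\cite{BKS16} obtains for triangles with arbitrary cardinalities, now without heavy hitters.

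\section{A Connection to Matroids}\label{sec:matroid}

The number $\psi^*$ is the maximum of finitely many linear programs. We show that $\beta$ has no comparable formula.

A set function on $V$ is \emph{almost entropic} if it is a limit of functions $U\mapsto H(Y[U])$, where $Y$ is a random vector with finitely many values. The almost entropic functions form a closed convex cone~\cite{ZY97}.

Let $N$ be a matroid on a nonempty set $V$ of $k$ elements, without loops or coloops. Let $\rk$ be its rank function and $r=\rk(V)$. The query $q_N$ has an atom $S_{C,x}$ with variable set $C$ for every circuit $C$ and every $x\in C$. This adapts the index coding problem of a matroid from~\cite{BKL11}.

\begin{theorem}\label{th:matroid}
We have $\beta(q_N)\ge k-r$, with equality if and only if $\rk$ is almost entropic.
\end{theorem}

\begin{proof}
Let $\sigma$ select $x$ in $S_{C,x}$. A code that is exact for $\sigma$ is exact for every selection, so $\beta(q_N)=\beta_\sigma$.

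Take an exact code and write $\log P/\log Q=k-r+\varepsilon$. Let $Y$ be uniform on a largest set $c^{-1}(i)$, and put $f(U)=H(Y[U])/\log Q$. Then $f(\{x\})\le1$ and $f(V)\ge r-\varepsilon$. In every circuit, each coordinate of $Y$ is a function of the others. Hence $Y[U]$ determines $Y$ on the closure of $U$.

It follows that $f(U)\le\rk(U)$, and in particular $\varepsilon\ge0$. Adding $r-\rk(U)$ elements to $U$ gives a spanning set, so
\[
f(U)\ge f(V)-(r-\rk(U))\ge\rk(U)-\varepsilon .
\]
Thus $\beta_\sigma\ge k-r$, and if equality holds then $\rk$ is almost entropic.

Conversely, let $\rk$ be almost entropic and $0<\varepsilon<1/3$. Choose $Y$ with rational probabilities and $|H(Y[U])-\rk(U)|\le\varepsilon$ for all $U$. For a large multiple $T$ of the denominators, let $B$ be the set of sequences of length $T$ whose empirical distribution is that of $Y$. Its projection $B_U$ onto $U$ has size $2^{TH(Y[U])+o(T)}$. By symmetry, each element of $B_{C\setminus x}$ has $|B_C|/|B_{C\setminus x}|$ extensions in $B_C$.

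We apply Lemma~\ref{lem:power} of the appendix with $\Omega_x=B_{\{x\}}$, taking the indicator of $B_C$ as the function of the atom $S_{C,x}$. Since $\rk(C\setminus x)=\rk(C)$ and $\rk(\{x\})=1$, the densities and the value satisfy
\[
\frac{|B_C|}{|B_{C\setminus x}|\,|B_{\{x\}}|}\le2^{-T(1-3\varepsilon)+o(T)},
\qquad
\mu\ge\frac{|B|}{\prod_x|B_{\{x\}}|}\ge2^{-T(k-r+(k+1)\varepsilon)-o(T)} .
\]
The lemma gives $\beta_\sigma\le(k-r+(k+1)\varepsilon)/(1-3\varepsilon)$. Let $\varepsilon\to0$.
\end{proof}

The next corollary, and nothing else in the paper, relies on two further results. Yashfe~\cite{Yas25} proved that it is undecidable whether a given integer-valued set function is almost entropic. Mat\'u\v{s}~\cite{Mat07} proved that an integer polymatroid is almost entropic if and only if its free expansion is. The free expansion is a matroid that can be computed from the polymatroid.

\begin{corollary}
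It is undecidable, given $q$ and an integer $b$, whether $\beta(q)=b$.
\end{corollary}

\begin{proof}
Given an integer-valued set function, reject it if it is not a polymatroid. Otherwise form its free expansion and delete all loops and coloops. The deletion does not affect being almost entropic, since a loop is realized by a constant and a coloop by an independent bit. Accept if nothing remains. Otherwise apply Theorem~\ref{th:matroid} with $b=k-r$.
\end{proof}

\section{Conclusion}

We have shown that, on large inputs and with only the cardinalities known, the optimal one-round exponent of a full conjunctive query is an index coding rate. For some queries this removes the need for heavy hitters at no cost. For others it proves that statistics are indispensable. When the heavy hitters are supplied, the bound of~\cite{BKS16} stands.

Several gaps remain. For general queries our bounds differ by a factor $O(\log p)$, the codes are not explicit, and the upper bound needs a large input. The lower bounds do not cover algorithms that report a false answer with constant probability. It would also be interesting to know whether every query has an optimal algorithm that, like the one in Theorem~\ref{th:linear}, routes each tuple without looking at the others.

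\appendix

\section{Proofs of the Lower Bounds}\label{app}

Fix a selection $\sigma$. A \emph{strategy} consists of nonempty finite sets $\Omega_x$, $x\in V$, and functions
\[
w_j:\prod_{x\in e_j}\Omega_x\to[0,1],\qquad j=1,\dots,\ell .
\]
It has \emph{densities} $\delta_1,\dots,\delta_\ell$ if, for each $j$ and every fixed $b$ on $e_j^-$, the average of $w_j(b,z)$ over $z\in\Omega_{\sigma(j)}$ is at most $\delta_j$. Its \emph{value} is
\[
\mu=\E\prod_jw_j(t[e_j]),
\]
where $t$ is uniform on $\prod_x\Omega_x$. Clearly $\mu\le\delta_j$ for every $j$.

We first extract a strategy from an algorithm, and then turn strategies into codes. The first step counts the tuples that a server knows, as in~\cite{BKS13,BKS16}.

\begin{lemma}\label{lem:extract}
Under the hypotheses of Theorem~\ref{th:lower}, every selection has a strategy with densities $\delta_j=4L/(m_j\log n)=4a_jL/M_j$ and value at least $1/(2p)$.
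\end{lemma}

\begin{proof}
Choose $t\in[n]^V$ uniformly. Given $t$, choose independently for each $j$ a uniform set $T_j\subseteq[n]$ of size $m_j$ that contains $t[\sigma(j)]$. Let $S_j=\{t[e_j^-]\}\times T_j$. Then $t$ is an answer. By averaging, we can fix the random string and a server $i$ so that $i$ reports $t$ with probability at least $1/(2p)$.

Let $\mathrm{msg}_j(b,T)$ be what server $i$ learns from the holders of $S_j$ when $S_j=\{b\}\times T$. We replace it by a special symbol if it is longer than $L$ bits. It then takes at most $2^{L+1}$ values. Define
\[
K_j(b,T)=\bigcap\{\,T' : |T'|=m_j,\ \mathrm{msg}_j(b,T')=\mathrm{msg}_j(b,T)\,\}\ \subseteq\ T .
\]
If server $i$ reports $t$, then $t[\sigma(j)]\in K_j(t[e_j^-],T_j)$ for every $j$. Otherwise we could replace $T_j$ by a set that omits $t[\sigma(j)]$ without changing the view of the server, which would then report a false answer.

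For a uniform set $T$ of size $m_j$, put
\[
w_j(b,z)=\Pr[\,z\in K_j(b,T)\mid z\in T\,].
\]
The sets $T_j$ are independent given $t$. So the value of this strategy is at least the probability that $i$ reports $t$.

It remains to bound the densities. Fix $b$. Since $\Pr[z\in T]=m_j/n$, the average of $w_j(b,\cdot)$ equals $\E|K_j(b,T)|/m_j$. A message whose set is $K$ has probability at most
\[
\Pr[K\subseteq T]\le(m_j/n)^{|K|}\le n^{-|K|/2}.
\]
Taking logarithms and expectations gives
\[
\tfrac12\log n\cdot\E|K_j(b,T)|\le H(\mathrm{msg}_j(b,T))\le L+1\le2L .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:round}
Suppose that a strategy has densities $\delta_j$ and value $\mu>0$. For every integer $Q\ge2$ there is a code $c$ over $[Q]$ with $P=\lceil\mu^{-1}\ln(4Q^k)\rceil$ messages such that, for all $j$,
\[
\lambda_j(c,\sigma)\le6Q\delta_j+\log(4\ell PQ^k).
\]
\end{lemma}

\begin{proof}
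Do the following independently for each $i\in[P]$. Choose independent uniform functions $\phi_x:[Q]\to\Omega_x$. Then put each $u\in[Q]^{e_j}$ into a set $D_{i,j}$ with probability $w_j(\phi(u))$, independently for all $j$ and $u$.

Say that $i$ \emph{captures} $y\in[Q]^V$ if $y[e_j]\in D_{i,j}$ for all $j$. Since $\phi(y)$ is uniform, this has probability exactly $\mu$. Hence some $y$ is left uncaptured with probability at most $Q^k(1-\mu)^P\le1/4$.

Fix $i$, $j$ and $b\in[Q]^{e_j^-}$, and condition on the functions $\phi_x$ with $x\ne\sigma(j)$. The $Q$ events $(b,z)\in D_{i,j}$ are then independent, and each has probability at most $\delta_j$. By~\eqref{eq:chernoff}, their number exceeds the stated bound with probability at most $1/(4\ell PQ^k)$. There are at most $\ell PQ^k$ triples $(i,j,b)$.

So for some outcome every $y$ is captured and all these bounds hold. Let $c(y)$ be the first $i$ that captures $y$. Then $C_{i,j}\subseteq D_{i,j}$.
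\end{proof}

\begin{lemma}\label{lem:power}
If all densities of a strategy are at most $\delta$, then its value satisfies $\mu\le\delta^{\beta_\sigma}$.
\end{lemma}

\begin{proof}
We may assume $\mu>0$ and $\delta<1$. For an integer $r$, replace $\Omega_x$ by $\Omega_x^r$, and $w_j$ by the product of its values on the $r$ coordinates. The new strategy has densities $\delta^r$ and value $\mu^r$.

Apply Lemma~\ref{lem:round} with $Q=\lceil\delta^{-r}\rceil$. As $r\to\infty$, we get a code with $O(r\mu^{-r})$ messages and lists of size $O(r)$. Append to the message $c(y)$, for each $j$, the position of $y[\sigma(j)]$ in the list of receiver $j$. The new code is exact and has $O(r^{\ell+1}\mu^{-r})$ messages. Letting $r\to\infty$ gives $\beta_\sigma\le\log(1/\mu)/\log(1/\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
In each part we use the strategy of Lemma~\ref{lem:extract}.

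(a) Let $\sigma$ be any selection, and apply Lemma~\ref{lem:round} with $Q=p^2$. Since $\delta_j\ge\mu\ge1/(2p)$, the code has $O(p\log p)$ messages and lists of size $O(Q\delta_j)$. Merge the messages in groups of $O(\log p)$. This gives a code with $p$ messages and lists of size $O(Q\delta_j\log p)$. Hence $L^\circ=O(\max_jM_j\delta_j\log p)=O(L\log p)$.

(b) Let $I$ be triangular, and let $\sigma$ select the new variable of each of its atoms. Bound the factors $w_j$ with $j\notin I$ by 1. The selected variable of the last atom of $I$ occurs in no other remaining factor, so averaging over it replaces that factor by at most its density. Continuing backwards gives
\[
\frac1{2p}\le\mu\le\prod_{j\in I}\frac{4aL}{M_j}.
\]
Thus $L\ge L(I,\bM,p)/(8a)$.

(c) Choose $\sigma$ with $\beta_\sigma=\beta(q)$. Lemma~\ref{lem:power} gives $1/(2p)\le(4L/M)^{\beta(q)}$. The bound follows because $\beta(q)\ge1$.
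\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:stats}]
Choose $\sigma$ with $\beta_\sigma=\beta=\beta(q)$. Let $h$ be the least power of two with $h\ge s\ell+1$, so that $h=\Theta(s)$ and $h$ divides $m$ and $n$. Split $[n]$ into $h$ equal blocks. In each block, independently, build the instance of Lemma~\ref{lem:extract} with $m/h$ tuples per relation. Call the hidden answers $t^1,\dots,t^h$. Fix the random string so that all of them are reported with probability at least $1/2$.

Fix a possible vector $\alpha$ of statistics, a server $i$ and an atom $j$. Consider the relations $S_j$ that lie on a given $h$-tuple of lines, one per block. Classify them by their own $s$-bit statistic and by what server $i$ learns from their holders when $\alpha$ is announced. As before, messages longer than $L$ bits are replaced by a special symbol. There are at most $2^{L+s+1}$ classes. Let $K^\alpha_{i,j}(S_j)$ be the intersection of the relations in the class of $S_j$.

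Suppose that $\alpha$ is the true vector of statistics and that server $i$ reports $t^g$. Then $t^g[e_j]\in K^\alpha_{i,j}(S_j)$ for all $j$. Indeed, replacing $S_j$ within its class changes neither $\alpha$ nor the view of the server.

There are $2^{s\ell}p^h$ choices of $\alpha$ and of servers $i_1,\dots,i_h$. So for one of them, the event
\[
t^g[e_j]\in K^\alpha_{i_g,j}(S_j)\quad\text{for all $g$ and $j$}
\]
has probability at least $2^{-s\ell-1}p^{-h}\ge(2p)^{-h}$. Let $\Omega_x$ be the product of the $h$ blocks. Let $w_j$ be the probability of the part of this event that concerns atom $j$, given $t^1[e_j],\dots,t^h[e_j]$. The relations are independent given the hidden answers, so this is a strategy of value at least $(2p)^{-h}$.

To bound its densities, fix the $h$ lines of atom $j$. Averaging over the hidden points on them amounts to choosing $S_j$ uniformly and then a uniform tuple of $S_j$ in each block. By H\"older's inequality, the average of $w_j$ is therefore at most
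\[
(h/m)^h\,\E\prod_{g}|K^\alpha_{i_g,j}|\ \le\ (h/m)^h\max_i\E\big[|K^\alpha_{i,j}|^h\big].
\]
A fixed set of $r$ tuples lies in $S_j$ with probability at most $(m/n)^r\le n^{-r/2}$. A union bound over the classes gives
\[
\Pr\big[|K^\alpha_{i,j}|\ge r\big]\le2^{L+s+1}n^{-r/2}.
\]
So $|K^\alpha_{i,j}|$ is stochastically dominated by $\lceil2(L+s+1)/\log n\rceil+G$, where $\Pr[G\ge r]\le2^{-r}$ and hence $(\E G^h)^{1/h}=O(h)$. All densities are thus at most $\eta^h$, for some
\[
\eta=O\big(h(L+h\log n)/M\big).
\]
Lemma~\ref{lem:power} gives $(2p)^{-h}\le\eta^{h\beta}$, that is,
\[
L+h\log n=\Omega\big(M/(h\,p^{1/\beta})\big).
\]
Since $m\ge Cs^2p$ with $C$ large, the term $h\log n$ is at most half of the right-hand side. The theorem follows.
\end{proof}

\end{document}
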